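# Which Control Structures Does Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj asked how the control structures of a hypothesis space for the r.e. languages affect learning from text. We give three answers for extensional control structures.

First, let $S$ be an r.e. list of control structures. A class with a $\Sigma_3$ index set is learnable in the limit in every space having $S$ iff it is learnable using terms built from finitely many members of $S$, finitely many fixed languages, and the finite sets.

Second, one space has full power for finite, explanatory, vacillatory and behaviorally correct learning, although every control structure with a limiting-computable instance in it is *finitary*: on r.e. arguments it returns an argument or uses only finitely many of their elements. We determine exactly which control structures have limiting-computable instances in all spaces of full explanatory power. Full behaviorally correct power forces only those that every space has.

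Third, we characterize acceptability and limiting-acceptability purely by the speed of learning.

*Keywords:* Inductive Inference, Hypothesis Spaces, Optimal Numberings, Control Structures, Acceptability.

## 1 Introduction

Learning algorithms often assemble their conjectures from other programs, by taking unions, inserting observed data, or fixing parameters. Each operation presupposes a control structure in the hypothesis space. Case, Jain and Suraj [CJS02] began to investigate which of these matter, using the theory of control structures of Riccardi and Royer [Ric81, Roy87]. They showed that the presence of projection does not ensure full learning power and that its absence does not prevent it. They left open how to characterize the control structures that behave in this way. They also asked for purely learning-theoretic characterizations of acceptability and limiting-acceptability, a subject considered earlier in [BS96].

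The closest later work is by Jain and Stephan [JS08, JS10], who call a space with full learning power *optimal*. They separated optimality for the four criteria considered below. They also characterized acceptability and limiting-acceptability by the existence of effective transformations of learning machines. Their non-acceptable numbering that is optimal for all four criteria is limiting-acceptable, so it has every extensional control structure in the limit.

Section 2 contains the definitions. Control structures are extensional throughout, except in one remark at the end of Section 5.

Section 3 concerns the *presence* of control structures. Theorem 5 says that an r.e. list of them guarantees explanatory learnability of a class with a $\Sigma_3$ index set only by supplying explicit terms for its members. Theorem 7 is the analog for finite learning of uniformly r.e. classes. Theorem 5 fails for $\Pi_3$ index sets and for behaviorally correct learning.

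Section 4 concerns their *absence* and contains our two main theorems. Theorem 10 gives a single space, optimal for all four criteria, in which only finitary control structures have limiting-computable instances. In this space one cannot, even in the limit, form a union or an intersection, or insert one element into a language. This strengthens [CJS02, Theorem 42], which treats one criterion and omits **s-1-1**. Theorem 11 determines exactly which limiting-computable control structures are forced by explanatory optimality and by behaviorally correct optimality.

Section 5 shows that speed is more demanding than power. A space is acceptable iff every explanatory learner can be simulated in it without postponing the last error. It is limiting-acceptable iff every such learner can be simulated with a limiting-computable bound on the delay in convergence. Section 6 lists remaining problems.

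## 2 Notations and Definitions

Unexplained notation follows [Rog67]. $N$ is the set of natural numbers, $D_x$ is the finite set with canonical index $x$, and $A\oplus B=\{2x\mid x\in A\}\cup\{2x+1\mid x\in B\}$. Tuples are coded bijectively, with each component at most the code. $W_{e,s}$ is the part of $W_e$ enumerated in $s$ steps. We assume that $W_{e,0}=\emptyset$ and that each step adds at most one element.

$K$ is the halting set, and $\varphi^K_i$ is the $i$-th partial $K$-computable function. A total function is limiting-computable iff it is $K$-computable. From an r.e. index of a finite set, $K$ can find its canonical index.

A $\Pi_2$ sentence $Q$ can be effectively put in the form "$B$ is infinite" with $B$ decidable. For an r.e. set $X$, let $X|Q$ consist of the elements enumerated into $X$ within $\mathrm{card}(B)$ steps. This set is r.e. uniformly in $X$ and $Q$. It equals $X$ if $Q$ is true and is a finite subset of $X$ otherwise.

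**Lemma 1** From a $\Sigma_3$ (respectively $\Sigma_2$) sentence $R$ one can effectively find $\Pi_2$ (respectively $\Pi_1$) sentences $Q(0),Q(1),\ldots$ such that exactly one is true if $R$ is true, and none is true otherwise.

PROOF. Write a $\Sigma_2$ sentence as "$B$ is finite", with $B$ decidable, and let $Q(w)$ say that $w$ is the least strict upper bound of $B$. Write a $\Sigma_3$ sentence as "some $B_a$ is infinite", with the $B_a$ uniformly decidable. Let $Q(\langle a,b\rangle)$ say that $B_a$ is infinite and $b$ is the least strict upper bound of $\bigcup_{a'<a}B_{a'}$. ∎

We call the $Q(w)$ the *witness sentences* for $R$.

### 2.1 Hypothesis Spaces

A *numbering* is a sequence $V$ of sets such that $\{\langle p,y\rangle\mid y\in V_p\}$ is r.e. When this set is $W_v$, we write $V=V^v$. A *computable recognizing system* (c.r.s.) is a numbering that lists every r.e. set.

We write $U\le V$ if some total computable $f$ satisfies $V_{f(p)}=U_p$ for all $p$. We write $U\le_{\lim}V$ if some limiting-computable $f$ does. Always $V\le W$. A c.r.s. $V$ is *acceptable* if $W\le V$, and *limiting-acceptable* if $W\le_{\lim}V$.

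### 2.2 Learning Theory Definitions

A *text* for $L$ is an infinite sequence from $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. $T[n]$ is the initial segment of $T$ of length $n$. A finite sequence is *over* $L$ if its content is contained in $L$. $T_e$ is a uniformly computable text with $\mathrm{content}(T_e[s])=W_{e,s}$.

A *learner* is a total computable map from finite sequences to $N\cup\{?\}$. The output ? is never correct.

**Definition 2** ([Gol67, CL82, Cas99]) Let $V$ be a numbering and $b\in\{1,2,\ldots\}\cup\{*\}$. A learner identifies $L$ under one of the following criteria if it behaves as stated on every text for $L$.

(a) $\mathbf{TxtFin}_V$: after finitely many ?'s, it outputs a $V$-program for $L$ and keeps it.

(b) $\mathbf{TxtEx}_V$: it converges to a $V$-program for $L$.

(c) $\mathbf{TxtFex}_{b,V}$: almost all its outputs lie in a set of at most $b$ $V$-programs for $L$ (finitely many, if $b=*$).

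(d) $\mathbf{TxtBc}_V$: almost all its outputs are $V$-programs for $L$.

For a criterion $I$, $I_V(M)$ is the class of languages that $M$ identifies. $I_V$ is the collection of classes contained in some $I_V(M)$. We omit the subscript $W$. A c.r.s. $V$ is *$I$-optimal* if $I_V=I$.

If $U\le V$, then $I_U\subseteq I_V$. If $U\le_{\lim}V$, then $\mathbf{TxtEx}_U\subseteq\mathbf{TxtEx}_V$. By delaying partial machines, we fix an effective list $M_0,M_1,\ldots$ of learners that suffices for all these criteria in all numberings (cf. [CJS02, Lemma 10]).

### 2.3 Control Structures and Terms

The following is [CJS02, Definition 13], with the data arguments coded into one number.

**Definition 3** A *control structure* $\mathbf s$ with $m\ge0$ program arguments is given by an r.e. set of *axioms* $(y,u_1,\ldots,u_m,x)$. Its value $\mathbf s(A_1,\ldots,A_m;x)$ is the set of all $y$ for which some such axiom has $D_{u_i}\subseteq A_i$ for every $i$. An *instance* of $\mathbf s$ in $V$ is a total function $f$ satisfying
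$$V_{f(p_1,\ldots,p_m,x)}=\mathbf s(V_{p_1},\ldots,V_{p_m};x).$$
We write $V\models\mathbf s$ if there is a computable instance, and $V\models\text{lim-}\mathbf s$ if there is a limiting-computable one.

An *r.e. list* of control structures has computable arities and uniformly r.e. axioms. $W$ has a computable instance of every control structure. The statement "$\varphi^K_i$ is not an instance of $\mathbf s$ in $V^v$" is $\Sigma_3$: divergence on some input is $\Sigma_3$, and convergence to a wrong program is $\Sigma_2$.

We identify a numbering $H$ with the control structure $x\mapsto H_x$, which has no program arguments. Thus $V\models H$ means $H\le V$. Examples are $\mathbf{fin}(x)=D_x$ and the *constants*, each of which returns one fixed r.e. set. Every c.r.s. has computable instances of the constants. It also has a limiting-computable instance of $\mathbf{fin}$, since $K$ decides whether $V_p=D_x$.

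Let $F$ be a finite set of control structures, at least one without program arguments. Its *terms* are the expressions $\mathbf s(\tau_1,\ldots,\tau_m;x)$, where $\mathbf s\in F$, $x\in N$, and the $\tau_i$ are terms. Listing their values gives a numbering $\mathrm{Term}(F)$. Applying instances by recursion on terms yields the following.

**Lemma 4** If $V\models\mathbf s$ for all $\mathbf s\in F$, then $\mathrm{Term}(F)\le V$. If $V\models\text{lim-}\mathbf s$ for all $\mathbf s\in F$, then $\mathrm{Term}(F)\le_{\lim}V$.

## 3 What the Presence of Control Structures Guarantees

A learner working in a c.r.s. may apply control structures to any of infinitely many programs, which together recognize all r.e. sets. The next theorem shows that this freedom guarantees no more than finitely many fixed programs and the finite sets do. Its hypothesis on $\mathcal L$ holds for every uniformly r.e. class.

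**Theorem 5** Suppose $S$ is an r.e. list of control structures, and $\mathcal L$ is a class of r.e. languages such that $\{e\mid W_e\in\mathcal L\}$ is $\Sigma_3$. The following are equivalent.

(1) $\mathcal L\in\mathbf{TxtEx}_V$ for every c.r.s. $V$ with limiting-computable instances of all members of $S$.

(2) $\mathcal L\in\mathbf{TxtEx}_V$ for every c.r.s. $V$ with computable instances of all members of $S$.

(3) $\mathcal L\in\mathbf{TxtEx}_{\mathrm{Term}(F)}$ for some finite $F$ consisting of $\mathbf{fin}$, constants, and members of $S$.

This theorem and those of Section 4 rest on one construction. It builds a numbering of terms in which the $k$-th symbol works only if the first $k$ requirements hold of the numbering itself. Closing a numbering under one control structure occurs in [CJS02, Theorem 41]. The form of our lemma recalls the omitting types theorem and the bounding of $\Sigma_4$ ideals of r.e. degrees in [BN11].

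**Lemma 6** Suppose we are given r.e. lists $S^v$ of control structures, uniformly in $v$; numberings $G^{k,a}$, uniformly in $k,a$; and a $\Sigma_3$ predicate $R(v,k)$. Then there is a $v$ such that $V=V^v$ satisfies (A) or (B).

(A) $R(v,k)$ holds for all $k$, and $V$ is a c.r.s. with a computable instance of each member of $S^v$.

(B) $R(v,k)$ fails for some least $k$. There are a number $a$ and a finite set $F$, consisting of $\mathbf{fin}$, constants, and members of $S^v$, such that:

- $\iota=\varphi^K_a$ is total and one-one, and $\iota(n)\ge n$ and $V_{\iota(n)}=G^{k,a}_n$ for all $n$;
- $V\le_{\lim}\mathrm{Term}(F\cup\{G^{k,a}\})$;
- if no member of $S^v$ has program arguments, this translation sends each $q\notin\mathrm{range}(\iota)$ to a term over $F$.

PROOF. Fix $v$ for the moment. Interleave the constants $W_0,W_1,\ldots$ with $S^v$, and call the resulting list $\mathbf s_0,\mathbf s_1,\ldots$.

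Let $Q(k,w)$, $w\in N$, be the witness sentences for the $\Sigma_3$ sentence "$R(v,j)$ holds for all $j<k$". Let $E(k,n,u)$, $u\in N$, be the $\Pi_1$ witness sentences for the $\Sigma_2$ sentence "$Q(k+1,w)$ fails for all $w\le n$". Compute an index $a(k,w)$ for the partial $K$-computable function that, on input $n$, searches for $u$ with $E(k,n,u)$ and outputs $2\langle k,w,n,u\rangle$.

Form terms from the following symbols:

- $\mathbf{fin}$;
- $\mathbf s_{k,w}$, with the arity of $\mathbf s_k$ and the axiom set $(\text{axioms of }\mathbf s_k)\,|\,Q(k,w)$;
- $\mathbf g_{k,w,n,u}$, a term by itself, with value $G^{k,a(k,w)}_n\,|\,(Q(k,w)\wedge E(k,n,u))$.

Give $\mathbf g_{k,w,n,u}$ the number $2\langle k,w,n,u\rangle$. Number the remaining terms effectively and bijectively by the odd numbers. The values of the terms form a numbering whose index is computable from $v$. By the recursion theorem, choose $v$ so that this numbering is $V^v$.

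Call a symbol *active* if it is $\mathbf{fin}$ or the sentence after its bar is true. A term whose outermost symbol is inactive has a finite value.

Suppose $R(v,k)$ holds for all $k$. Then each $\mathbf s_k$ has an active copy, and forming terms with that copy is a computable instance of $\mathbf s_k$. Every constant is in the list, so (A) holds.

Otherwise let $k$ be least such that $R(v,k)$ fails. There are numbers $w_0,\ldots,w_k$ such that $Q(j,w)$ holds iff $j\le k$ and $w=w_j$. Hence $K$ decides which symbols are active.

For $j<k$, an active $\mathbf g_{j,w,n,u}$ has $w=w_j$ and $n<w_{j+1}$, and $u$ is determined by $j$ and $n$. So there are finitely many such symbols. Let $F$ consist of their values, as constants, together with $\mathbf{fin},\mathbf s_0,\ldots,\mathbf s_k$.

No $Q(k+1,w)$ holds, so each $n$ has exactly one $u$ with $E(k,n,u)$. Thus $a=a(k,w_k)$ satisfies the first clause of (B).

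Translate terms recursively, using $K$. If the outermost symbol is inactive, find the finite value $D_x$ of the term and output $\mathbf{fin}(x)$. Otherwise replace the symbol by its counterpart in $F\cup\{G^{k,a}\}$ and translate the subterms. This gives the second clause. Without program arguments there are no proper subterms, which gives the third. ∎

PROOF OF THEOREM 5. Lemma 4 gives (3) ⇒ (1), and (1) ⇒ (2) is immediate.

Assume (2). Taking $V=W$, we obtain a learner $M$ with $\mathcal L\subseteq\mathbf{TxtEx}(M)$. Let $R(v,k)$ say that, for some $e$ with $W_e\in\mathcal L$, $M_k$ does not converge on $T_e$ to a $V^v$-program for $W_e$. Divergence is $\Pi_2$ and convergence to an incorrect output is $\Sigma_2$, so $R$ is $\Sigma_3$.

Apply Lemma 6 with $S^v=S$ and with every $G^{k,a}$ the constant $\emptyset$. Outcome (A) contradicts (2). So (B) holds and, after adding $\emptyset$ to $F$, we have a limiting-computable translation $\beta$ of $V$ into $\mathrm{Term}(F)$.

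On input $T[n]$, compute $e=M(T[n])$ and $q=M_k(T_e[n])$, and output the $n$-th approximation to $\beta(q)$. Output ? if $e$ or $q$ is ?. On a text for $L\in\mathcal L$, first $e$ stabilizes on a $W$-program for $L$. Then $q$ stabilizes on a $V$-program for $L$, because $R(v,k)$ fails. Finally the output stabilizes on a term for $L$. ∎ (Theorem 5)

For example, union and intersection together do not guarantee that $\text{Co-Init}=\{\{y\mid y\ge i\}\mid i\in N\}$ is learnable. Each term value is $B\cup D$, with $D$ finite and $B$ in the finite lattice generated by $\emptyset$ and the constants in $F$. If this value is $\{y\mid y\ge i\}$, then $B\ne\emptyset$ and $i\le\min(B)$. So only finitely many $i$ occur.

For finite learning, the finite sets are no longer supplied for free.

**Theorem 7** Suppose $S$ is an r.e. list of control structures and $\mathcal L$ is the range of a numbering $H$. Then $\mathcal L\in\mathbf{TxtFin}_V$ for every c.r.s. $V$ with computable instances of all members of $S$ iff $\mathcal L\in\mathbf{TxtFin}_{\mathrm{Term}(F)}$ for some finite set $F$ of constants and members of $S$.

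PROOF. (⇐) follows from Lemma 4.

(⇒): Let $R(v,k)$ be the $\Sigma_2$ statement that $\varphi_k$ is not a total translation of $H$ into $V^v$. Repeat the construction of Lemma 6 using only the symbols $\mathbf s_{k,w}$, with any effective numbering of the terms. The sentences $Q(k,w)$ can now be taken $\Pi_1$. Give $\mathbf s_{k,w}$ the axioms of $\mathbf s_k$. If $Q(k,w)$ is refuted, add all possible axioms, so that its value is always $N$. Let $V=V^v$ be a fixed point.

If every $R(v,k)$ held, $V$ would be a c.r.s. having $S$, so $\mathcal L\in\mathbf{TxtFin}_V$. Running the learner on a computable text for $H_i$ would give $H\le V$, a contradiction.

So $R(v,k)$ fails for some least $k$, and $H\le V$. Exactly $k+1$ symbols are active. Replacing each subterm headed by another symbol with the constant $N$ gives $V\le\mathrm{Term}(F)$ for $F=\{\mathbf s_0,\ldots,\mathbf s_k,N\}$. Hence $H\le\mathrm{Term}(F)$.

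By hypothesis some $M$ $\mathbf{TxtFin}$-identifies $\mathcal L$ in $W$. Given a text for $L\in\mathcal L$, search for $i$ and a sequence $\sigma$ over $L\cap H_i$ with $M(\sigma)\ne{?}$. The search succeeds. Since $\sigma$ begins texts for both languages, $L=W_{M(\sigma)}=H_i$. Output the translation of $i$. ∎

Theorem 5 is sharp in two respects.

**Proposition 8**

(a) There are a one-element list $S$ and a class with a $\Pi_3$ index set that satisfy (1) but not (3) of Theorem 5.

(b) There are a two-element list $S$ and a uniformly r.e. class that is in $\mathbf{TxtBc}_V$ for every c.r.s. $V$ with computable instances of $S$, but is not contained in the range of any $\mathrm{Term}(F)$ as in (3).

PROOF. (a) Let $\mathbf{tag}(A;n)=\{n\}\oplus A$ and $C_k=\{y\mid y\ge k\}$. Let $n_k$ code the sequence $(p_0,\ldots,p_k)$, where $p_i-1$ is the least $V^i$-program for $C_k$, and $p_i=0$ if there is none. The set of all $n_k$ is $\Pi_3$. So is the index set of $\mathcal L=\{\mathbf{tag}(C_k;n_k)\mid k\in N\}$, because each member has $2n_k$ as its only even element.

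In a c.r.s. $V^i$ with lim-$\mathbf{tag}$, a learner reads $n_k$ from the text. If $k\ge i$, it applies the instance to $(p_i-1,n_k)$. For $k<i$ it uses a finite table. Thus (1) holds.

$C_k$ is neither finite nor a value of $\mathbf{tag}$. So a term for $\mathbf{tag}(C_k;n_k)$ needs either that language or $C_k$ as a constant. Thus (3) fails.

(b) Let $U=\{\langle e,y\rangle\mid y\in W_e\}$, $A_x=\{2\langle x,y\rangle+1\mid y\in N\}$, and $Y_{e,x}=A_x\,|\,(W_e=A_x)$. Let $S$ consist of union and
$$\mathbf{test}(B;\langle e,x\rangle)=\bigl(U\cup\{\langle e,y\rangle\mid y\in B\}\bigr)\oplus(B\cap Y_{e,x}).$$
Let $\mathcal L=\{U\oplus A_x\mid x\in N\}$.

Given $V$, let $h$ translate $V$ into $W$. The learner reads $x$ from the first odd datum. At time $n$ it conjectures $\bigcup_{p\le n}\mathbf{test}(V_p;\langle h(p),x\rangle)$. This is correct as soon as $A_x$ has a $V$-program at most $n$.

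Every term value is a finite union of constants, finite sets, and values of $\mathbf{test}$ on term values. Suppose such a union equals $U\oplus A_x$. Then one of its members has as second component an infinite subset of $A_x$. Each constant can be that member for at most one $x$.

If the member is $\mathbf{test}(B;\langle e,x'\rangle)$, then $x'=x$, $W_e=A_x$, and $B$ is infinite. The first component forces $B\subseteq A_x$. Values of $\mathbf{test}$ contain even numbers, so $B$ is a finite union of constants and finite sets. Thus some constant is an infinite subset of $A_x$. The $A_x$ are disjoint, so in all only finitely many $x$ are possible. ∎

## 4 The Control Structures Needed for Full Learning Power

**Definition 9** Let $\mathbf t$ be a control structure with $m$ program arguments.

(a) $\mathbf t$ is *finitary* if, for all r.e. $A_1,\ldots,A_m$ and all $x$, the value $\mathbf t(A_1,\ldots,A_m;x)$ either is one of the $A_i$ or equals $\mathbf t(B_1,\ldots,B_m;x)$ for some finite $B_i\subseteq A_i$.

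(b) $\mathbf t$ is *covered* by classes $\mathcal L_1,\ldots,\mathcal L_r$ if some limiting-computable function, given $(e_1,\ldots,e_m,x)$, names either an argument $W_{e_i}$ equal to $\mathbf t(W_{e_1},\ldots,W_{e_m};x)$ or a class $\mathcal L_j$ containing this value.

Union, intersection, **proj**, **s-1-1**, insertion $A\cup\{x\}$, and deletion $A-\{x\}$ are not finitary. Each sends finite arguments to finite sets, yet sometimes has an infinite value different from all its arguments.

Our two main theorems follow.

**Theorem 10** There is a c.r.s. $V$ that is optimal for $\mathbf{TxtFin}$, $\mathbf{TxtEx}$, every $\mathbf{TxtFex}_b$, and $\mathbf{TxtBc}$, and in which every control structure with a limiting-computable instance is finitary.

**Theorem 11** Let $\mathbf t$ be a control structure.

(a) $V\models\text{lim-}\mathbf t$ for every $\mathbf{TxtEx}$-optimal c.r.s. $V$ iff $\mathbf t$ is covered by finitely many classes in $\mathbf{TxtEx}$.

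(b) The following are equivalent.

1. $V\models\text{lim-}\mathbf t$ for every $\mathbf{TxtBc}$-optimal c.r.s. $V$.
2. $\mathbf t$ is covered by the class of finite sets and finitely many one-element classes.
3. $V\models\text{lim-}\mathbf t$ for every c.r.s. $V$.

The two parts differ. Upward closure, $A\mapsto\{y\mid(\exists z\in A)[z\le y]\}$, is covered by $\text{Co-Init}\cup\{\emptyset\}$. So it is available in the limit in every $\mathbf{TxtEx}$-optimal c.r.s. By [CJS02, Theorem 29], some c.r.s. lacks it even on singleton arguments.

For the proofs we first show that learning can always be done in numberings with simple index sets. Call a numbering $H$ *tame* if $\{n\mid H_n=L\}$ is r.e. for each infinite $L$. No uniformity in $L$ is required. The use of least locking sequences below follows [BB75, Ful90, JS08].

**Lemma 12** From a learner $M$ one can effectively find a tame $H$ with $\mathbf{TxtFin}(M)\in\mathbf{TxtFin}_H$.

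PROOF. Call $\sigma$ a *commitment* if $M(\sigma)\ne{?}$. For a commitment $\sigma$, put $L=W_{M(\sigma)}$ and $H_\sigma=L|Q_\sigma$. Here $Q_\sigma$ says that $\sigma$ is over $L$ and that $W_{M(\tau)}=L$ for every commitment $\tau$ over $L$. For other $\sigma$, put $H_\sigma=\emptyset$.

If an infinite $L$ occurs in $H$, its $H$-programs are exactly the commitments over $L$. So $H$ is tame. If $M$ identifies $L$, every commitment over $L$ is an $H$-program for $L$. The new learner outputs the first commitment that begins its text. ∎

**Lemma 13** From a learner $M$ one can effectively find tame numberings $H^1$ and $H^*$ such that $\mathbf{TxtEx}(M)\in\mathbf{TxtEx}_{H^1}$ and $\mathbf{TxtFex}_b(M)\in\mathbf{TxtFex}_{b,H^*}$ for all $b$.

Moreover, there is a class $\mathcal L_M\in\mathbf{TxtEx}$ that contains $\mathbf{TxtEx}(M)$, has a $\Sigma_3$ index set, and has the following property. Given $n$, $K$ can select a true statement from "$H^1_n\in\mathcal L_M$" and "$H^1_n$ is finite".

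PROOF. A *trap* for $L$ is a pair $(\sigma,P)$, with $\sigma$ over $L$ and $P\subseteq N$ finite, such that $M(\sigma\tau)\in P$ for all $\tau$ over $L$. Order pairs by their codes. For $j=(\sigma,P)$, put
$$H^*_{\langle j,e\rangle}=W_e\,|\,(j\text{ is the least trap for }W_e\text{, and }e\in P).$$
Define $H^1$ in the same way, allowing only traps with $\mathrm{card}(P)=1$. Both conditions are $K$-decidable, hence $\Pi_2$. Each infinite language has finitely many programs in either numbering, so both are tame.

If $M$ $\mathbf{TxtFex}_b$-identifies $L$, then $L$ has a trap. Otherwise we could build a text for $L$ on which $M$ infinitely often outputs ? or a new number. Likewise, if $M$ $\mathbf{TxtEx}$-identifies $L$, there is a trap with $\mathrm{card}(P)=1$.

The least trap of either kind, when it exists, can be found in the limit from any text $T$ for $L$. Indeed, each smaller candidate either is not over $L$ or is refuted by some $\tau$ over $L$. With current guess $j=(\sigma,P)$, the new learner outputs $\langle j,M(\sigma T[n])\rangle$, or ? if this is unavailable. For the final guess, $\sigma T$ is a text for $L$. So the new learner succeeds, with as many final programs as $M$ has on $\sigma T$.

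Let $\mathcal L_M$ consist of the $W_e$ for which the condition defining $H^1_{\langle j,e\rangle}$ is true for some $j$. It is learned by finding the least one-element trap and outputting the member of $P$. Its other properties follow from the $K$-decidability of that condition. ∎

**Lemma 14** There is an r.e. list of tame numberings such that every class in $\mathbf{TxtBc}$ is $\mathbf{TxtBc}$-learnable in one of them.

PROOF. Consider uniformly r.e. families $Y(D,n)$, where $D$ is finite and $n\in N$. Say that $(D,n)$ *locks* $L$ if $D\subseteq L$ and $Y(D',n')=L$ for all finite $D'$ with $D\subseteq D'\subseteq L$ and all $n'\ge n$.

For each $M$ there is a family in which every $L\in\mathbf{TxtBc}(M)$ has a lock. This is the rearrangement-independent normal form of [CJKS06], and we recall a proof. Let $D^{\le n}$ be the set of sequences over $D$ of length at most $n$, and let $W_?=\emptyset$. Put $y$ in $Y(D,n)$ iff some $\sigma\in D^{\le n}$ satisfies both of the following:

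- $y\in W_{M(\sigma\tau)}$ for all $\tau\in D^{\le n}$;
- for every $\sigma'\in D^{\le n}$ with smaller code, $y\in W_{M(\sigma'\tau)}$ for some $\tau\in D^{\le n}$.

By the locking sequence argument, there is a $\sigma_0$ over $L$ such that $M$ is correct on all its extensions over $L$. For each $\sigma\le\sigma_0$ over $L$, choose $\tau_\sigma$ over $L$ with $W_{M(\sigma\tau_\sigma)}=L$. Suppose $D\subseteq L$ and $D^{\le n}$ contains all these $\sigma$ and $\tau_\sigma$. Then $\sigma_0$ witnesses $L\subseteq Y(D,n)$. Conversely, let $\sigma$ witness $y\in Y(D,n)$. If $\sigma\le\sigma_0$, the first clause with $\tau_\sigma$ gives $y\in L$. Otherwise the second clause with $\sigma'=\sigma_0$ does. So $L$ has a lock.

Now fix any family $Y$. Let $Q(u,r,w)$ be the witness sentences for the $\Sigma_3$ sentence
$$\langle u,r\rangle\text{ is the least code of a lock of }Y(D_u,r).\tag{$*$}$$
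For $j=\langle u,r,w\rangle$ put $Z_j=Y(D_u,r)\,|\,Q(u,r,w)$, and call $j$ *live* if $Q(u,r,w)$ holds. Each language with a lock is $Z_j$ for exactly one live $j$. If $j$ is not live, $Z_j$ is finite.

Say that $j$ *fits* $(D,n)$ if $j\le n$ and $D_u\subseteq D\subseteq Z_j$. This relation is r.e. and implies $r\le n$. Put
$$H_{(D,n)}=Y(D,n)\cap\bigcup\{Z_j\mid j\text{ fits }(D,n)\}.$$
If a live $j$ fits, then $Y(D,n)=Z_j$, so $H_{(D,n)}=Z_j$. If no live $j$ fits, $H_{(D,n)}$ is finite.

So the programs of an infinite language occurring in $H$ are exactly the pairs that its live $j$ fits, and $H$ is tame. The learner $\sigma\mapsto(\mathrm{content}(\sigma),|\sigma|)$ $\mathbf{TxtBc}_H$-identifies every language with a lock. Letting $Y$ range over all families gives the list. ∎

PROOF OF THEOREM 10. Let $S^v$, for every $v$, list the numberings of Lemmas 12 and 13 for all $M_i$, together with those of Lemma 14. A c.r.s. with computable instances of these is optimal for all the stated criteria.

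Let $k$ range over codes of tuples $(\mathbf t,e_1,\ldots,e_m,x,f)$. Here $\mathbf t$ is a control structure with $m$ program arguments and $f$ is a partial $K$-computable function, both given by indices. Put $L=\mathbf t(W_{e_1},\ldots,W_{e_m};x)$. Let $R(v,k)$ be the $\Sigma_3$ statement that at least one of the following holds:

- $L=W_{e_i}$ for some $i$;
- $L=\mathbf t(W_{e_1,s},\ldots,W_{e_m,s};x)$ for some $s$;
- $f$ is not an instance of $\mathbf t$ in $V^v$.

Put $G^{k,a}_{\langle z,i\rangle}=W_{e_i}\,|\,(W_z\text{ is infinite})$ for $1\le i\le m$, and let the other entries be empty.

Apply Lemma 6. Outcome (A) proves the theorem, so suppose (B) holds at $k$. Then $f$ is an instance of $\mathbf t$ in $V$. The value $L$ is not an argument and is not attained on finite subsets of the arguments. In particular, $L$ is infinite and does not occur in $G^{k,a}$.

All members of $F$ are tame. Hence the terms over $F\cup\{G^{k,a}\}$ with value $L$ form an r.e. set, and $\{q\mid V_q=L\}$ is $K$-decidable. But
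$$W_z\text{ is infinite}\iff V_{f(\iota(\langle z,1\rangle),\ldots,\iota(\langle z,m\rangle),x)}=L.$$
Thus $K$ decides a $\Pi_2$-complete set, a contradiction. ∎ (Theorem 10)

PROOF OF THEOREM 11. Suppose $\mathbf t$ is covered by finitely many classes in $\mathbf{TxtEx}_V$. Given $V$-programs and a datum, translate the programs into $W$ and consult the cover. If it names an argument, return that argument's $V$-program. If it names a class, run a $V$-learner for that class on a computable text for the value, and use $K$ to find the limit. This shows $V\models\text{lim-}\mathbf t$.

The class of finite sets and all one-element classes are learnable in every c.r.s. So we have proved (⇐) in (a) and 2 ⇒ 3 in (b). The implication 3 ⇒ 1 is immediate.

We prove the two remaining implications together. In (a), call a class *permitted* if it is in $\mathbf{TxtEx}$. In (b), permit only the class of finite sets and the one-element classes. Assume that $\mathbf t$ has a limiting-computable instance in every c.r.s. optimal for the relevant criterion. Let $R(v,k)$ say that $\varphi_k^K$ is not an instance of $\mathbf t$ in $V^v$.

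For (a), let $S^v$ list the numberings $H^1$ of Lemma 13 for all $M_i$. For (b), let it list the numberings of Lemma 14, with ($*$) strengthened by the conjunct "$R(v,i)$ holds for all $i\le\langle u,r\rangle$". The strengthened sentence is still $\Sigma_3$.

Apply Lemma 6, with the $G^{k,a}$ to be chosen below. In outcome (A) the added conjunct is always true. So in either case $V$ would be optimal and would lack lim-$\mathbf t$. Hence (B) holds, and $f=\varphi^K_k$ is an instance of $\mathbf t$ in $V$. Furthermore:

> (†) There are finitely many permitted classes such that, given $q\notin\mathrm{range}(\iota)$, $K$ can name one containing $V_q$.

For (a), this follows from the last assertion of Lemma 13. For (b), a live $\langle u,r,w\rangle$ must have $\langle u,r\rangle<k$. So each of the finitely many listed numberings in $F$ has finitely many live $j$. Using $K$, test whether one of them fits. If so, the value is the fixed language $Z_j$. If not, the value is finite.

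*No program arguments.* Suppose $m=0$, and let every $G^{k,a}_n$ be empty. Since $\iota(n)\ge n$, the range of $\iota$ is $K$-decidable. Then $f$ and (†) give the required cover.

*Finite arguments.* Now let $m>0$. The numbering
$$\langle u_1,\ldots,u_m,x\rangle\mapsto\mathbf t(D_{u_1},\ldots,D_{u_m};x)$$
has a limiting-computable instance in every c.r.s. in which $\mathbf t$ has one. By a separate application of the case $m=0$, it is covered by finitely many permitted classes.

*Arbitrary arguments.* Call $n=\langle e,c\rangle$ a *copy* of $e$, and put
$$G^{k,a}_n=W_e\,|\,(n\text{ is never struck}).$$
Copies are *kept* or *struck* by the following procedure, which uses the oracle $K$, $f=\varphi_k^K$, and $\iota=\varphi_a^K$. Being struck is $\Sigma_2$ uniformly in $k,a$, even if the procedure stalls. So the $G^{k,a}$ are uniformly r.e.

The procedure treats all inputs $(e_1,\ldots,e_m,x)$ in turn. Let $P$ be the finite set of copies kept before the current input. In each round, choose distinct copies $n_i$ of $e_i$ that have been neither kept nor struck. Compute $q=f(\iota(n_1),\ldots,\iota(n_m),x)$, and test whether $q=\iota(n)$ for some $n\le q$.

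1. If there is no such $n$, keep the $n_i$ and finish this input.
2. If $q=\iota(n)$ with $n\notin P$, keep the $n_i$. Strike $n$ unless it was chosen in some round for this input. Finish this input.
3. If $q=\iota(n)$ with $n\in P$, and $q$ is new for this input, keep the $n_i$ and start another round.
4. If $q=\iota(n)$ with $n\in P$, and $q$ occurred in an earlier round for this input, strike the $n_i$ and finish this input.

For the $k,a$ of outcome (B), both $f$ and $\iota$ are total. Each input is therefore finished within $\mathrm{card}(P)+1$ rounds. No kept copy is ever struck. So a kept copy of $e$ has value $W_e$, while a struck copy has a finite value.

Let $L=\mathbf t(W_{e_1},\ldots,W_{e_m};x)$. The final $q$ for this input was produced by a kept tuple, in the last round or an earlier one. Hence $V_q=L$.

If the input ends in case 1, (†) names a class containing $L$. In case 2, either $n$ is a kept copy of a known $e_i$ and $L=W_{e_i}$, or $n$ is struck and $L$ is finite. In case 4, $L=V_q$ is also the value of $\mathbf t$ on the finite values of the struck copies. Then $K$ finds these finite sets and consults the cover for finite arguments.

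Thus $\mathbf t$ is covered by finitely many permitted classes. ∎ (Theorem 11)

Theorem 11(a) identifies the control structures whose absence must reduce explanatory learning power. We can also identify those whose presence ensures full power, by applying Theorem 5 to the classes $\mathcal L_M$ of Lemma 13.

**Corollary 15** Let $S$ be an r.e. list of control structures. Every c.r.s. with computable instances of all members of $S$ is $\mathbf{TxtEx}$-optimal iff each class in $\mathbf{TxtEx}$ satisfies (3) of Theorem 5. The same holds with limiting-computable instances.

## 5 Purely Learning-Theoretic Characterizations of Having "All" Control Structures

The acceptable systems are those with computable instances of all extensional control structures. The limiting-acceptable ones are those with limiting-computable instances of them all [CJS02, Section 2.3].

The characterizations in [CJS02, Theorem 55] and [JS10] require an algorithm that transforms programs for learners. The characterizations below refer only to the behavior of learners on texts. They compare learners text by text, as Gold did [Gol67].

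A learner $M$ *has converged by* $n$ on $T$ if $M(T[n'])=M(T[n])$ for all $n'\ge n$. It is *correct from* $n$ if $M(T[n'])$ is a program for $\mathrm{content}(T)$, in its hypothesis space, for all $n'\ge n$. Say that $M'$ *simulates* $M$ in $V$ if $\mathbf{TxtEx}(M)\subseteq\mathbf{TxtEx}_V(M')$.

**Theorem 16** Let $V$ be a c.r.s. In both clauses, $T$ ranges over texts for languages in $\mathbf{TxtEx}(M)$.

(a) $V$ is acceptable iff every learner $M$ has a simulation $M'$ in $V$ that is correct from $n$ on $T$ whenever $M$ is.

(b) $V$ is limiting-acceptable iff, for every learner $M$, there are a simulation $M'$ in $V$ and a limiting-computable function $d$ such that $M'$ has converged by $d(T[n])$ on $T$ whenever $M$ has converged by $n$.

Furthermore, in both clauses it suffices to consider one fixed learner, on texts for nonempty finite languages.

The proof uses a recursion theorem argument of Rice–Shapiro type.

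**Lemma 17** Suppose $V$ is a c.r.s., $t$ is total, and $V_{t(e)}=W_e$ whenever $W_e$ is finite and nonempty. If $t$ is computable, then $V$ is acceptable. If $t$ is limiting-computable, then $V$ is limiting-acceptable.

PROOF. Let $V_{q,s}$ be the part of $V_q$ enumerated in $s$ steps.

Suppose $t$ is computable. By the recursion theorem with parameters, define $W_{h(e)}=\bigcup_sB_s$ using $q=t(h(e))$. Start with $B_0=\emptyset$. At stage $s$, if $B_s=\emptyset$ and $V_{q,s}$ contains some $y$, enumerate $y+1$ and stop forever. Otherwise, if $V_{q,s}=B_s$, *update* by putting $B_{s+1}=W_{e,s}$. In all other cases put $B_{s+1}=B_s$.

The stopping clause never applies, since it would make $t$ wrong on a singleton. Suppose there were finitely many updates, and let $B$ be the final set. If $B=\emptyset$, then $V_{q,s}=\emptyset$ for all $s$. If $B\ne\emptyset$, then $V_q=B$ by hypothesis. Either way another update occurs, a contradiction. So there are infinitely many updates, and $V_q=W_{h(e)}=W_e$. Thus $t\circ h$ translates $W$ into $V$.

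Suppose $t$ is limiting-computable. Define $W_{h(e,y)}$ similarly, with $B_0=\{y\}$ and no stopping clause. Update to $W_{e,s}\cup\{y\}$ when $V_{q_s,s}=B_s$, where $q_s$ is the $s$-th approximation to $t(h(e,y))$. Since $q_s$ stabilizes, the same argument gives $V_{t(h(e,y))}=W_e\cup\{y\}$.

Given $e$, use $K$ to decide whether $W_e$ is empty. If it is, return a fixed $V$-program for $\emptyset$. Otherwise find $y\in W_e$ and return $t(h(e,y))$. ∎

PROOF OF THEOREM 16. (⇒): For (a), compose $M$ with a computable translation of $W$ into $V$. For (b), let $M'(\sigma)$ be the $|\sigma|$-th approximation to the translation of $M(\sigma)$, leaving ? unchanged. Let $d(\sigma)$ be the least number at least $|\sigma|$ from which the approximations to the translation of $M(\sigma)$ are constant. This function is $K$-computable.

(⇐): Choose computable $g$ and $c$ with $W_{g(e,y)}=W_e\cup\{y\}$ and $W_{c(D)}=D$ for finite $D$. Define $M(\#^e)=e$ and, for $y\in N$,
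$$M(\#^ey\tau)=\begin{cases}g(e,y)&\text{if }\mathrm{content}(y\tau)=W_{e,|\tau|}\cup\{y\};\\ c(\mathrm{content}(y\tau))&\text{otherwise.}\end{cases}$$
On a text for a nonempty finite set, the displayed condition is eventually always true or eventually always false. In either case $M$ converges correctly.

Suppose $W_e$ is finite and $y\in W_e$. On the text $T=\#^ey\,T_e$, $M$ is correct from $e$ and has converged by $e+1$.

In (a), put $t(e)=M'(\#^e)$. In (b), put $t(e)=0$ if $W_e=\emptyset$. Otherwise let $y$ be the first element enumerated into $W_e$, let $T=\#^ey\,T_e$, and put $t(e)=M'(T[d(\#^ey)])$. Replace ? by $0$ in both definitions.

The function $t$ is total and is correct on all programs for nonempty finite sets. It is computable in (a) and $K$-computable in (b). Lemma 17 applies. ∎ (Theorem 16)

The finite languages are learnable in every c.r.s. [CJS02, Theorem 27]. Yet matching the speed of one learner for them requires every extensional control structure. In particular, the space of Theorem 10 pays for its missing control structures with a delay that has no limiting-computable bound.

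We close this section with the question, raised after Theorem 14 of [CJS02], whether limiting-acceptability also supplies the *intensional* control structures. It does not. A standard intensional example is the constructive recursion theorem [Ric81, Roy87], whose instances $r$ satisfy $V_{r(p)}=\{y\mid\langle r(p),y\rangle\in V_p\}$.

Let $V_e=\emptyset$ if $W_e=\{e\}$, and $V_e=W_e$ otherwise. This is a limiting-acceptable c.r.s., since $K$ can detect the exceptional case and choose another index for $\{e\}$. An instance $r$, applied to a program for $\{\langle y,y\rangle\mid y\in N\}$, would give a $q$ with $V_q=\{q\}$. No such $q$ exists.

## 6 Conclusions, Problems, and Future Directions

For explanatory learning, Corollary 15 determines when the presence of an r.e. list of extensional control structures ensures full power. Theorem 11(a) determines when the absence of a limiting-computable instance prevents it. Theorems 10 and 16 separate power from speed: full power is compatible with having only finitary control structures, whereas full speed requires all the extensional ones.

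The following problems remain.

(1) Find the analogs of Theorem 11 for finite and for vacillatory learning. Theorem 10 shows that only finitary control structures can be necessary there.

(2) Characterize the classes whose behaviorally correct learnability is guaranteed by given control structures. By Proposition 8(b), terms over finitely many constants do not suffice.

(3) Extend Theorem 5 to intensional control structures and to subrecursive hypothesis spaces. Lemma 4 depends on extensionality, and Lemma 6 depends on the unrestricted recursion theorem.
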